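# Learning Mixtures of Axis-Aligned Gaussians in Quasi-Polynomial Time via Predictive Empirical Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quasi-polynomial algorithm for density estimation of mixtures of Gaussians with unequal diagonal covariances. For $k$ components in dimension $d\ge2$, it reaches total variation error $\varepsilon$ in time $d^{O(\log(k/\varepsilon))}$, with no condition on the means, variances, weights or separation. To our knowledge, all earlier bounds for this class were exponential in $k$ or in $d$. The algorithm is also agnostic: for an arbitrary data density, its Hellinger error is at most twice that of the best $k$-component mixture, plus $\varepsilon$. The method, Sequential Predictive Empirical Bayes (SPEB), adds one coordinate at a time and alternates a convex likelihood fit with a denoising step. The central fact is that the one-step predictions of the fitted density, taken along a single observation, approximate a whole mixture component, including its variances. We also prove a statistical query lower bound of $d^{\Omega(\log k/\log\log(dk))}$ at constant accuracy. The same method learns mixtures of $k$ arbitrary product distributions on $\{1,\dots,q\}^d$ in time $(dq)^{O(\log(k/\varepsilon))}$.

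## 1 Introduction

Mixture models describe data drawn from several unobserved subpopulations. In high dimensions, a common choice is the mixture of *axis-aligned* Gaussians, in which each component has its own mean and its own diagonal covariance. Its sample complexity is understood: $\tilde\Theta(kd/\varepsilon^2)$ observations are necessary and sufficient to estimate the density to total variation error $\varepsilon$ (Ashtiani et al., 2020).

Its computational complexity has been much less clear. Feldman, O'Donnell and Servedio (2006) gave an algorithm that needs no separation between components and runs in time $(d/\varepsilon)^{O(k^3)}$ for polynomially bounded parameters. The two neighboring classes have since turned out to behave very differently. Spherical mixtures can be learned in quasi-polynomial time (Diakonikolas and Kane, 2020). Mixtures with general covariances have statistical query (SQ) complexity $d^{\Omega(k)}$ (Diakonikolas, Kane and Stewart, 2017). This leaves the question of whether exponential dependence on $k$ is necessary for diagonal covariances.

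The difficulty lies in the unknown variances. If all components have identity covariance, Tweedie's formula turns the mixture density into an estimate of the mean that generated an observation (Robbins, 1956; Efron, 2011). Gatmiry, Kelner and Lee (2025) use these estimates as centers for low-degree approximations. In our setting each component has $d$ unknown variances, with no bound on their ratios. Tweedie's formula does not apply, and the polynomial degree needed to approximate a narrow component around a wide one grows with their variance ratio.

We show that exponential dependence on $k$ is unnecessary. In place of Tweedie's formula we use the predictive distribution of each coordinate given the preceding ones. In place of a bound on total degree we use a bound on the product of the coordinate degrees, each increased by one. Our contributions are as follows.

1. **A quasi-polynomial algorithm for all axis-aligned mixtures.** SPEB learns every such mixture, and is robust to misspecification, in time
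$$\Big(2+\frac{d}{\log(k/\varepsilon)}\Big)^{O(\log(k/\varepsilon))}$$
(Corollary 4.2). This is polynomial in $k/\varepsilon$ when $d=O(\log(k/\varepsilon))$. Continuous mixing distributions are also covered (Corollary 4.3).

2. **A nearly matching lower bound.** At constant accuracy, SQ algorithms cannot improve the exponent by more than a factor of order $\log\log(dk)$, over a wide range of $k$ (Theorem 4.4).

3. **Discrete product mixtures.** A simpler version of SPEB learns mixtures of $k$ product distributions on $\{0,1\}^d$ in time $d^{O(\log(k/\varepsilon))}$ (Theorem 5.1). The best earlier exponent that we know of is $O(k^2)$.

### 1.1 Comparisons to Related Work

**Gaussian mixtures without separation.** Moment methods learn general mixtures in polynomial time for fixed $k$, with an exponent at least linear in $k$ (Moitra and Valiant, 2010; Bakshi et al., 2022). Diakonikolas and Kane (2020) obtain time $\mathrm{poly}(d)(k/\varepsilon)^{O(\log^2k)}$ for spherical components. Through score matching, Gatmiry et al. (2025) obtain quasi-polynomial time for identity covariances, and Chen, Kontonis and Shah (2025) obtain $d^{\mathrm{poly}(k/\varepsilon)}$ for well-conditioned components with bounded parameters. Our bound involves no condition number.

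**Discrete product mixtures.** Feldman, O'Donnell and Servedio (2008) learn mixtures on $\{0,1\}^d$ in time $(d/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) reduce the exponent to $O(k^2)$, and reduce the exponent of $d$ to $O(\log k)$ for mixtures of subcubes. They also prove a $d^{\Omega(\sqrt k)}$ SQ lower bound. That bound concerns an accuracy exponentially small in $\sqrt k$, so it is consistent with Theorem 5.1.

**Convex density models.** Squared Hermite expansions go back to Gallant and Nychka (1987), and positive semidefinite (PSD) density models are studied by Rudi and Ciliberto (2021). A recent preprint (arXiv:2612.38154) applies PSD density fitting to Gaussian mixtures. We claim no novelty for using such models. The new ingredients here are a way to find their centers and an approximation bound that holds for arbitrary variances. Appendix A.1 credits the other techniques that we use.

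## 2 Framework and Model

### 2.1 Model

We receive independent samples from an arbitrary density $p$ on $\mathbb R^d$. Let $\mathcal D_t$ be the set of Gaussian densities on $\mathbb R^t$ with positive definite diagonal covariance. We write its elements as $g=g_1\otimes\cdots\otimes g_t$. A probability measure $G$ on $\mathcal D_d$ defines the mixture $f_G=\int g\,G(\mathrm dg)$.

For nonnegative integrable functions, the affinity and the Hellinger distance are
$$A(f,g)=\int\sqrt{fg},\qquad H(f,g)=\|\sqrt f-\sqrt g\|_2 .$$
For densities, $H^2=2-2A$, and the total variation distance is at most $H$.

Since the parameters are unbounded, we work with real numbers at unit cost. The permitted operations are arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian random draws. The output is a density that can be evaluated and sampled. It need not be a Gaussian mixture.

The algorithm has one parameter $\alpha\in(0,1/4]$, from which we define
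$$L=\log(1/\alpha),\qquad W=(2+d/L)^L,\qquad \beta=\alpha^3/24,\qquad N=512\,\beta^{-240}\alpha^{-4}. \tag{1}$$
Since $W\ge\max(d,2^L)$, every polynomial in $d/\alpha$ is $W^{O(1)}$. All implicit constants are absolute, and we have not optimized them.

### 2.2 A Predictive Denoising Identity

Let $f$ be a positive density on $\mathbb R^t$. For a point $x$, let
$$\pi_i^x=f(\,\cdot\mid x_1,\dots,x_{i-1}),\qquad i=1,\dots,t,$$
be the conditional density of coordinate $i$ given the preceding ones.

If $f=f_G$, then $\pi_i^x$ is the posterior mean of $g_i$ given $x_{<i}$, where $g$ is the component that generated $x$. The product $\pi_1^x\otimes\cdots\otimes\pi_t^x$ is therefore an empirical Bayes estimate of $g$, computed from $f$ alone. The next lemma shows that it remains informative when $f$ is not a mixture and overlaps $g$ only slightly.

**Lemma 2.1 (Predictive denoising).** *Let $g$ be a product density on $\mathbb R^t$, and put $a(x)=\prod_{i\le t}A(g_i,\pi_i^x)$. Then*
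$$\int\frac{\sqrt{g(x)f(x)}}{a(x)}\,\mathrm dx=1. \tag{2}$$
*If a density $p$ on $\mathbb R^t$ satisfies $A(\min(p,g),f)\ge2\beta$, then $\mathbb P_{X\sim p}\{a(X)\ge\beta\}\ge\beta^2$.*

Neither the threshold nor the probability depends on the dimension.

### 2.3 Squared Hermite Models

Let $\varphi$ be the standard normal density, and let $h_n$ be the Hermite polynomials orthonormal in $L^2(\varphi)$. The functions $\psi_n=h_n\sqrt\varphi$ form an orthonormal basis of $L^2(\mathbb R)$. For a *center* $Q=\bigotimes_i\mathcal N(\mu_i,\sigma_i^2)\in\mathcal D_t$, define
$$\psi^Q_{\mathbf n}(x)=\prod_{i\le t}\sigma_i^{-1/2}\psi_{n_i}\Big(\frac{x_i-\mu_i}{\sigma_i}\Big),\qquad
\Lambda_t=\Big\{\mathbf n\in\mathbb Z_{\ge0}^t:\prod_{i\le t}(1+n_i)\le N\Big\}.$$
The index set $\Lambda_t$ is known as a hyperbolic cross. It allows very high degree in a few coordinates.

For a finite set of centers $\mathcal Q$, put $M=|\mathcal Q||\Lambda_t|$ and $\Psi_Q=(\psi_{\mathbf n}^Q)_{\mathbf n\in\Lambda_t}$. Let $E(x)$ be the $M\times M$ block-diagonal matrix with blocks $\Psi_Q(x)\Psi_Q(x)^\top$, $Q\in\mathcal Q$. Then
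$$E(x)\succeq0,\qquad \operatorname{tr}E(x)>0,\qquad \int E(x)\,\mathrm dx=I_M. \tag{3}$$
Our model is the convex set of densities
$$\mathcal F(\mathcal Q)=\{f_B=\operatorname{tr}(BE(\cdot)):\ B\succeq0,\ \operatorname{tr}B=1\}.$$

**Lemma 2.2 (Approximation at arbitrary variances).**

1. *If $g\in\mathcal D_t$ and $Q\in\mathcal Q$, then some $f\in\mathcal F(\mathcal Q)$ satisfies $H^2(f,g)\le 2A(g,Q)^{-4}/N$.*
2. *For $t\le d$, we have $|\Lambda_t|\le W^{O(1)}$.*
3. *Given $B$, the density $f_B$ and its marginals on initial coordinates can be evaluated in time $\mathrm{poly}(M,N,d)$. It can be sampled in expected time $\mathrm{poly}(M,N,d)$.*

A center is thus useful even when its affinity with a component is only polynomial in $\alpha$. This is the accuracy that Lemma 2.1 supplies.

## 3 Likelihood Fitting and the SPEB Algorithm

### 3.1 Approximate Maximum Likelihood

The population likelihood maximizer $\hat f$ over a convex model is characterized by $\int pf/\hat f\le1$ for all $f$ in the model (see Lindsay, 1983). An approximate form of this condition can be achieved from samples.

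**Lemma 3.1 (Fitting).** *Let $E$ satisfy (3), and let $\zeta,\delta\in(0,1/2)$. Using $\mathrm{poly}(M/\zeta)\log(1/\delta)$ samples from a density $p$, evaluations of $E$ and operations, one can compute a positive member $\hat f$ of the model such that, with probability at least $1-\delta$,*
$$\int \frac{p f}{\hat f}\le1+\zeta\qquad\text{for every $f$ in the model.} \tag{4}$$

Condition (4) gives an oracle inequality. It also prevents the fit from neglecting a component of small weight.

**Lemma 3.2 (Accuracy and coverage).** *Let $p,f,\hat f$ be densities with $\hat f>0$ and $\int pf/\hat f\le1+\zeta$, where $0\le\zeta\le1$.*

1. *We have $H(p,\hat f)\le2H(p,f)+\sqrt\zeta$.*
2. *If a density $g$ satisfies $A(g,p)\ge\alpha$ and $H(f,g)\le\alpha^2/4$, then $A(\min(p,g),\hat f)\ge2\beta$.*

### 3.2 Computation of the Centers

We first reduce each coordinate to a finite dictionary of Gaussians.

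**Lemma 3.3 (Dictionaries).** *With $\mathrm{poly}(d/\alpha)$ samples and operations, one can construct nonempty sets $\mathcal G_1,\dots,\mathcal G_d$ of univariate Gaussian densities, each of size $\mathrm{poly}(d/\alpha)$, such that the following holds with probability at least $1-\alpha/4$. For every $g\in\mathcal D_d$ with $A(g,p)\ge2\alpha$, some $g'\in\mathcal G_1\otimes\cdots\otimes\mathcal G_d$ satisfies $H(g,g')\le\alpha$.*

Write $\mathcal G_{\le t}=\mathcal G_1\otimes\cdots\otimes\mathcal G_t$. This set is exponentially large and is never enumerated. The predictive densities select a small part of it.

**Lemma 3.4 (Rounding).** *Let $t\le d$, let $\delta\in(0,1/2)$, and let $\pi_1,\dots,\pi_t$ be univariate densities. With $(W/\delta)^{O(1)}$ operations and evaluations of these densities, one can compute a list $\mathrm{Round}(\pi_1,\dots,\pi_t)\subseteq\mathcal G_{\le t}$ of size $W^{O(1)}$ such that the following holds with probability at least $1-\delta$. For every $g\in\mathcal G_{\le t}$ with $\prod_iA(g_i,\pi_i)\ge\beta$, some $Q$ in the list satisfies $A(g,Q)\ge\beta^{60}/2$.*

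### 3.3 Algorithm

Let $p_{\le t}$ denote the marginal of $p$ on the first $t$ coordinates. Every step uses fresh samples.

> **Algorithm 1: SPEB**
>
> **Input:** samples from $p$ and a parameter $\alpha$.
>
> Construct the dictionaries of Lemma 3.3. Set $n_1=\lceil\beta^{-2}\log(4d|\mathcal G_{\le d}|/\alpha)\rceil$ and $\mathcal Q_1=\mathcal G_1$.
>
> For $t=1,\dots,d$:
>
> 1. **Fit.** Apply Lemma 3.1 to $p_{\le t}$ and $\mathcal F(\mathcal Q_t)$, with $\zeta=\alpha^2$ and $\delta=\alpha/(4d)$. Call the result $\hat f_t$. If $t=d$, **return** $\hat f=\hat f_d$.
> 2. **Denoise.** Draw $n_1$ observations $X$ from $p_{\le t}$. For each, form the predictive densities $\pi_1^X,\dots,\pi_t^X$ of $\hat f_t$.
> 3. **Round.** Let $\mathcal L_t$ be the union of the $n_1$ lists $\mathrm{Round}(\pi_1^X,\dots,\pi_t^X)$, each computed with $\delta=\alpha/(4dn_1)$.
> 4. **Extend.** Set $\mathcal Q_{t+1}=\{Q\otimes\gamma:\ Q\in\mathcal L_t,\ \gamma\in\mathcal G_{t+1}\}$.

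Each round discards the old centers and recomputes all $t$ coordinates of the new ones. For this reason, the bounds on their number and on their error are the same in every round.

## 4 Theoretical Properties of SPEB

### 4.1 Hellinger Oracle Inequality

Our main theorem compares SPEB with every mixture, finite or not, whose components overlap the data density.

**Theorem 4.1.** *Let $p$ be any density on $\mathbb R^d$, and let $\alpha\in(0,1/4]$. Algorithm 1 uses $W^{O(1)}$ samples and operations. Its output can be evaluated in time $W^{O(1)}$ and sampled in expected time $W^{O(1)}$. With probability at least $1-\alpha$,*
$$H(p,\hat f)\le2H(p,f_G)+4\alpha$$
*simultaneously for all probability measures $G$ on $\{g\in\mathcal D_d:A(g,p)\ge2\alpha\}$.*

For finite mixtures the overlap condition can be removed, because components that violate it contribute little to the fit.

**Corollary 4.2 (Finite mixtures).** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$, and take $\alpha=\varepsilon^2/(32\sqrt k)$. For any density $p$, with probability at least $1-\varepsilon$,*
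$$H(p,\hat f)\le2\inf_fH(p,f)+\varepsilon,$$
*where $f$ ranges over mixtures of $k$ Gaussians with diagonal covariances. The number of samples and operations is*
$$\Big(2+\frac d{\log(k/\varepsilon)}\Big)^{O(\log(k/\varepsilon))}.$$
*In particular, if $p$ is such a mixture, the total variation error is at most $\varepsilon$.*

**Corollary 4.3 (Continuous mixtures).** *Let $\varepsilon\in(0,1/2]$ and $p=f_G$. Suppose $G$ is concentrated on $k$ disjoint measurable sets, and any two Gaussians in the same set have affinity at least $e^{-R^2}$. With $\alpha=\varepsilon e^{-R^2}/(12\sqrt k)$, SPEB achieves $H(p,\hat f)\le\varepsilon$ with probability at least $1-\varepsilon$, in time $(2d)^{O(R^2+\log(k/\varepsilon))}$.*

Corollary 4.3 includes identity-covariance mixtures with means in $k$ balls of radius $R$, the setting of Gatmiry et al. (2025). It also allows the variances to change continuously with the mean, in an unknown way.

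### 4.2 A Statistical Query Lower Bound

A statistical query of tolerance $\tau$ submits a measurable $F:\mathbb R^d\to[-1,1]$ and receives an arbitrary number within $\tau$ of $\int Fp$.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Suppose that $K=\binom dr\ge10^4$ and $k\ge(Cr^3\log d)^r$. Consider a randomized algorithm that accesses $p$ only through queries of tolerance $K^{-1/4}$. If it learns every mixture of $k$ axis-aligned Gaussians to total variation error $1/8$ with probability at least $2/3$, then it makes more than $\sqrt K/16$ queries in the worst case.*

For large $d$ and $C\log d\le k\le2^{\sqrt d}$, one can take $r=\Omega(\log k/\log\log(dk))$ with $1\le r\le\sqrt d$. Then $K\ge d^{r/2}$. So either the number of queries or the inverse tolerance must be
$$d^{\Omega(\log k/\log\log(dk))}.$$

## 5 Adaptation to Discrete Product Mixtures

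Lemmas 2.1, 3.1 and 3.2 make no use of Gaussianity, and they hold with counting measure in place of Lebesgue measure. On a finite alphabet, the product of the predictive distributions can itself serve as a center, so no rounding is needed.

**Theorem 5.1.** *Let $q\ge2$, $k\ge1$ and $\varepsilon\in(0,1/2]$. Given samples from any distribution $p$ on $\{1,\dots,q\}^d$, one can compute in time $(dq)^{O(\log(k/\varepsilon))}$ a distribution $\hat f$ such that, with probability at least $1-\varepsilon$,*
$$H(p,\hat f)\le2\inf_fH(p,f)+\varepsilon,$$
*where $f$ ranges over mixtures of $k$ product distributions. The output can be evaluated and sampled within the same time bound.*

For $q=2$ and constant $\varepsilon$, this matches the $d^{\Omega(\log k)}$ SQ lower bound that sparse parities give for mixtures of subcubes (Blum et al., 1994; Chen and Moitra, 2019).

## 6 Discussion

We have shown that density estimation for axis-aligned Gaussian mixtures takes quasi-polynomial time, whatever the means, variances and weights. The exponential SQ barrier for general Gaussian mixtures therefore disappears when the components share a known eigenbasis.

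Several questions remain. Our estimator is improper, whereas that of Feldman et al. (2006) is a $k$-component mixture, and we do not know whether a proper estimator can be found in quasi-polynomial time. Our sample size is quasi-polynomial, well above the information-theoretic optimum. Robustness is measured in Hellinger distance, so misspecification $\eta$ in total variation gives only $O(\sqrt\eta)+\varepsilon$ error. Finally, the Gaussian lower bound leaves a doubly logarithmic gap in the exponent, and it applies to SQ algorithms, while SPEB as stated reads individual observations.

# Appendices

## A Proof of Main Results

### A.1 Proof overview and comparison with prior work

The proof is an induction on coordinates. Good centers give a model that approximates every relevant component. The likelihood fit then overlaps each such component, and its predictions give new centers of the same quality.

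Alternating a fit with a refresh of the centers follows Gatmiry et al. (2025), who iterate over noise levels. A sweep over coordinates that maintains a cover of product states, with low-weight expansions around them, appears in the quantum algorithm of Bakshi et al. (2025). Identity (2) is the normalization behind the discrete-time Hellinger process (Jacod and Shiryaev, 2003, Chapter IV). What is new is its use, with the coverage property of Lemma 3.2, to recover centers from an improper fit.

Lemma 3.1 is a Frank–Wolfe method in the style of Hazan (2008). The Hellinger robustness of maximum likelihood on convex models is known (Baraud and Birgé, 2018), and we include a short proof. Building candidate Gaussians from pairs of samples follows Acharya et al. (2014) and Daskalakis and Kamath (2014). The lower bound combines the parity argument of Blum et al. (1994) with moment matching as in Diakonikolas et al. (2017).

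### A.2 Notation and standard facts

We write $g_{\le t}=g_1\otimes\cdots\otimes g_t$. Affinity is multiplicative over products and jointly concave, so $H^2$ is jointly convex on densities. Affinity does not decrease under marginalization. For densities, Cauchy–Schwarz gives
$$|A(f,p)-A(g,p)|\le H(f,g),\qquad \int\min(f,g)\ge\tfrac12A(f,g)^2. \tag{5}$$
The second inequality follows from $A(f,g)^2\le\int\min(f,g)\int\max(f,g)$. We also have $H^2(f,g)\le\|f-g\|_1$.

We use Mehler's formula and Cramér's inequality (Erdélyi et al., 1953, Chapter X). For $|\rho|<1$,
$$\varphi(x)\sum_{n\ge0}\rho^nh_n(u)h_n(x)=\mathcal N(\rho u,1-\rho^2)(x),\qquad |h_n(u)|\le2e^{u^2/4}. \tag{6}$$
Here $\mathcal N(\mu,\sigma^2)(x)$ is the Gaussian density at $x$.

### A.3 Proof of Theorem 4.1

Condition on dictionaries that satisfy Lemma 3.3, and define the finite set
$$\mathcal P=\{g\in\mathcal G_{\le d}:A(g,p)\ge\alpha\}.$$
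We maintain the following invariant:
$$\text{for every }g\in\mathcal P,\text{ some }Q\in\mathcal Q_t\text{ has }A(g_{\le t},Q)\ge\beta^{60}/2. \tag{7}$$
It holds at $t=1$ because $g_1\in\mathcal Q_1$.

**Induction step.** Assume (7) at time $t$. By Lemma 2.2 and the choice of $N$, every $g\in\mathcal P$ has an approximant $f^{g}\in\mathcal F(\mathcal Q_t)$ with
$$H^2(f^{g},g_{\le t})\le32\beta^{-240}/N=\alpha^4/16. \tag{8}$$
Except with probability $\alpha/(4d)$, the fit $\hat f_t$ satisfies (4). Condition on such a fit, and suppose $t<d$.

For $g\in\mathcal P$, marginalization gives $A(g_{\le t},p_{\le t})\ge\alpha$. By (8) and Lemma 3.2(2),
$$A(\min(p_{\le t},g_{\le t}),\hat f_t)\ge2\beta.$$
By Lemma 2.1, each observation in the denoising step satisfies $\prod_{i\le t}A(g_i,\pi_i^X)\ge\beta$ with probability at least $\beta^2$. The probability that some $g\in\mathcal P$ has no such observation is at most
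$$|\mathcal G_{\le d}|e^{-n_1\beta^2}\le\alpha/(4d).$$

All rounding calls in this round succeed, except with probability $\alpha/(4d)$. On these events, every $g\in\mathcal P$ has some $Q\in\mathcal L_t$ with $A(g_{\le t},Q)\ge\beta^{60}/2$. The center $Q\otimes g_{t+1}$ belongs to $\mathcal Q_{t+1}$ and has the same affinity with $g_{\le t+1}$. This proves (7) at time $t+1$.

Summing over the dictionary construction and all rounds, the failure probability is at most $\alpha$.

**Accuracy.** Let $G$ be as in the theorem. For each $g$ with $A(g,p)\ge2\alpha$, let $g'$ be the first element of $\mathcal G_{\le d}$, in a fixed order, with $H(g,g')\le\alpha$. By (5), $g'\in\mathcal P$.

Use (8) at $t=d$ and put $f=\int f^{g'}G(\mathrm dg)$. This is a finite convex combination, so $f\in\mathcal F(\mathcal Q_d)$. Joint convexity of $H^2$ gives $H(f,f_G)\le\alpha+\alpha^2/4$. By Lemma 3.2(1),
$$H(p,\hat f)\le2H(p,f)+\alpha\le2H(p,f_G)+4\alpha.$$

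**Cost.** Since $\log|\mathcal G_{\le d}|=O(d\log(d/\alpha))$, we have $n_1=\mathrm{poly}(d/\alpha)$. Hence
$$|\mathcal Q_t|\le n_1W^{O(1)}|\mathcal G_t|=W^{O(1)}$$
uniformly in $t$. By Lemma 2.2(2), every model has $M=W^{O(1)}$. Lemmas 2.2(3), 3.1, 3.3 and 3.4 now give all the stated costs. ∎

### A.4 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Let $f=\sum_{j\le k}w_jg_j$, omitting zero weights, and put $J=\{j:A(g_j,p)\ge2\alpha\}$. Subadditivity of the square root gives
$$A(p,f)\le A\Big(p,\sum_{j\in J}w_jg_j\Big)+2\alpha\sum_{j\notin J}\sqrt{w_j}\le A\Big(p,\sum_{j\in J}w_jg_j\Big)+2\alpha\sqrt k.$$

If $J$ is empty, then $H^2(p,f)\ge2-4\alpha\sqrt k\ge1$. The required inequality holds because $H(p,\hat f)\le\sqrt2$.

Otherwise, let $G$ be the normalized restriction of the mixing measure to $J$. Normalization can only increase the affinity, so $H^2(p,f_G)\le H^2(p,f)+4\alpha\sqrt k$. Theorem 4.1 yields
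$$H(p,\hat f)\le2H(p,f)+4(\alpha\sqrt k)^{1/2}+4\alpha\le2H(p,f)+\varepsilon.$$
This holds for all $f$ on the same event. Finally, $L=\Theta(\log(k/\varepsilon))$. ∎

*Proof of Corollary 4.3.* Discard the sets with $G$-mass below $\varepsilon^2/(32k)$, and normalize the remainder to obtain $G'$. Then $p\ge(1-\varepsilon^2/32)f_{G'}$, so $A(p,f_{G'})\ge1-\varepsilon^2/32$ and $H(p,f_{G'})\le\varepsilon/4$.

If $g$ belongs to a retained set of mass $w$, concavity gives $A(g,p)\ge\sqrt w\,e^{-R^2}\ge2\alpha$. Theorem 4.1 therefore bounds the error by $\varepsilon/2+4\alpha\le\varepsilon$. Here $L=O(R^2+\log(k/\varepsilon))$. ∎

### A.5 Proof of Theorem 4.4

Put $\tau=K^{-1/4}\le1/10$, $\theta=1/(2r)$ and $\rho=\cos\theta$.

**One coordinate.** Let $U,Z$ be independent standard normals, and set
$$X=\rho U+Z\sin\theta,\qquad \eta(x)=\mathbb E[\operatorname{sign}U\mid X=x].$$
The function $\eta$ is odd and bounded by one. Given $\pm U>0$, the density of $X$ is $\varphi(1\pm\eta)$. By rotational invariance,
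$$\int\operatorname{sign}(x)\eta(x)\varphi(x)\,\mathrm dx=\mathbb E[\operatorname{sign}X\operatorname{sign}U]=1-2\theta/\pi. \tag{9}$$

Richter's theorem (1957) states that the integrals of $n$ integrable functions under a positive measure can be reproduced by a positive measure with at most $n$ atoms. Apply it to the law of $|U|$ and the functions $h_0,\dots,h_m,e^{u^2/4}$. We obtain a probability measure $\lambda$ with at most $m+2$ atoms and $\int e^{u^2/4}\,\mathrm d\lambda=\sqrt2$. Define
$$a_+=\int\mathcal N(\rho u,1-\rho^2)\,\lambda(\mathrm du),\qquad a_-(x)=a_+(-x).$$

By (6), the $n$th Hermite coefficient of $a_+/\varphi-(1+\eta)\in L^2(\varphi)$ is
$$\rho^n\Big(\int h_n\,\mathrm d\lambda-\mathbb Eh_n(|U|)\Big).$$
It vanishes for $n\le m$, and its absolute value is always at most $4\sqrt2\rho^n$. Cauchy–Schwarz and Parseval give
$$\|a_\pm-\varphi(1\pm\eta)\|_1\le\frac{6\rho^m}{\sin\theta}\le19r\,e^{-m/(8r^2)}.$$
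Since $\log(1/\tau)\le r\log d$, some $m=O(r^3\log d)$ makes this at most $\tau/(2r)$.

**The hard family.** For $S\subseteq\{1,\dots,d\}$ with $|S|=r$, let
$$p_S(x)=2^{1-r}\sum_{s\in\{\pm1\}^S:\ \prod_i s_i=1}\ \prod_{i\in S}a_{s_i}(x_i)\prod_{i\notin S}\varphi(x_i).$$
For a large enough $C$, this is a mixture of at most $(2m+4)^r\le k$ axis-aligned Gaussians. Put $\chi_S(x)=\prod_{i\in S}\eta(x_i)$ and $\varphi_d=\varphi^{\otimes d}$. Replacing each $a_\pm$ by $\varphi(1\pm\eta)$ gives
$$\|p_S-\varphi_d(1+\chi_S)\|_1\le\tau/2. \tag{10}$$

For $S\ne S'$, integrate $p_S-p_{S'}$ against $\prod_{i\in S}\operatorname{sign}(x_i)$. By (9) and (10),
$$\|p_S-p_{S'}\|_1\ge\Big(1-\frac1{\pi r}\Big)^r-\tau\ge1-\frac1\pi-\frac1{10}>\frac12.$$
Thus no output is within total variation distance $1/8$ of two members of the family.

**Queries.** The functions $\chi_S$ are orthogonal in $L^2(\varphi_d)$ and have norm at most one. By Bessel's inequality, a query $F$ satisfies $|\int F\chi_S\varphi_d|>\tau/2$ for at most $4/\tau^2=4\sqrt K$ sets $S$. For every other $S$, (10) shows that $\int F\varphi_d$ is a valid answer.

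Let the oracle give this answer whenever it is valid. Fix the algorithm's random seed, and follow the run in which all queries are answered in this way. If there are at most $\sqrt K/16$ queries, this is the actual run for all but $K/4$ sets $S$. Its output is accurate for at most one set. For uniformly random $S$, the success probability is therefore at most $1/4+1/K<2/3$. ∎

### A.6 Proof of Theorem 5.1

Take $\alpha=\varepsilon^2/(32\sqrt k)$, $\beta=\alpha^3/24$ and $D=\lceil\log_2(32\beta^{-2}\alpha^{-4})\rceil$.

**Dictionaries.** Let each $\mathcal G_i$ consist of the distributions on $\{1,\dots,q\}$ whose probabilities are multiples of $1/J$, where $J=\lceil dq/\alpha^2\rceil$. Every product distribution $g$ has a proxy $g'\in\mathcal G_{\le d}$ with
$$H^2(g,g')\le\|g-g'\|_1\le dq/J\le\alpha^2.$$
These sets are used only in the analysis and in the choice of $n_1$. Since $\log|\mathcal G_{\le d}|\le dq\log(J+1)$, we have $n_1=\mathrm{poly}(dq/\alpha)$.

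**Centers.** Omit the rounding step, and let $\mathcal L_t$ consist of the $n_1$ products $\pi_1^X\otimes\cdots\otimes\pi_t^X$. Let $\mathcal L_0$ contain the empty product. Form $\mathcal Q_t$ by appending a uniform coordinate to each element of $\mathcal L_{t-1}$, and add the uniform distribution on all $t$ coordinates.

**Model.** For each center $Q$ and coordinate $i$, complete $\psi_{i,0}=\sqrt{Q_i}$ to an orthonormal basis $\psi_{i,0},\dots,\psi_{i,q-1}$ of $\mathbb R^q$. Let $\psi^Q_{\mathbf n}=\bigotimes_i\psi_{i,n_i}$. Keep the indices with at most $D$ nonzero entries among $n_1,\dots,n_{t-1}$, with $n_t$ unrestricted. There are at most $q(dq)^D$ of them.

Define $E$ and $\mathcal F(\mathcal Q_t)$ as before. Property (3) holds, with positivity supplied by the uniform center. Marginals are computed by orthonormality as in Lemma 2.2(3), and sampling proceeds one coordinate at a time.

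**Approximation.** Let $g$ be a product distribution on $t$ coordinates, and put $a_i=A(g_i,Q_i)$. Let $z(\mathbf n)$ count the nonzero entries among $n_1,\dots,n_{t-1}$. Since $2-x\le1/x$ for $x>0$,
$$\sum_{\mathbf n}2^{z(\mathbf n)}\langle\sqrt g,\psi^Q_{\mathbf n}\rangle^2=\prod_{i<t}(2-a_i^2)\le A(g_{\le t-1},Q_{\le t-1})^{-2}.$$
If this affinity is at least $\beta$, the discarded coefficients have squared norm at most $2^{-D}\beta^{-2}\le\alpha^4/32$. Squaring the normalized projection, as in Lemma 2.2(1), gives (8).

**Conclusion.** Replace (7) by the statement that every $g\in\mathcal P$ has some $Q\in\mathcal L_{t-1}$ with $A(g_{\le t-1},Q)\ge\beta$. This holds at $t=1$, and we have just shown that it implies (8). Lemmas 3.2(2) and 2.1 and the union bound in Section A.3 then give it at $t+1$.

The accuracy argument of Section A.3 and the proof of Corollary 4.2 apply unchanged. Each model has $M\le(n_1+1)q(dq)^D$, so the total cost is $(dq)^{O(\log(k/\varepsilon))}$. ∎

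## B Technical Results

### B.1 Denoising and approximation

*Proof of Lemma 2.1.* The integrand in (2) equals
$$\prod_{i\le t}\frac{\sqrt{g_i(x_i)\pi_i^x(x_i)}}{A(g_i,\pi_i^x)}.$$
The denominators are positive. The $i$th factor depends only on $x_1,\dots,x_i$, and its integral over $x_i$ is one. Integrating in the order $x_t,\dots,x_1$ proves (2).

Put $m=\min(p,g)$. By (2),
$$\int_{\{a<\beta\}}\sqrt{mf}\le\beta\int\frac{\sqrt{gf}}a=\beta.$$
Since $A(m,f)\ge2\beta$, Cauchy–Schwarz gives
$$\beta\le\int_{\{a\ge\beta\}}\sqrt{mf}\le\Big(\int_{\{a\ge\beta\}}p\Big)^{1/2}.\qquad∎$$

*Proof of Lemma 2.2.* **Part 1.** First take $t=1$. After an affine change of variable, $Q=\varphi$ and $g=\mathcal N(\mu,\sigma^2)$. Put $u=\sqrt g$. The operator $\frac{\mathrm d}{\mathrm dx}+\frac x2$ maps $\psi_n$ to $\sqrt n\,\psi_{n-1}$, and $u$ is a Schwartz function. Therefore
$$\sum_nn\langle u,\psi_n\rangle^2=\int\Big(u'+\frac{xu}2\Big)^2=\mathbb E_{X\sim g}\Big(\frac X2-\frac{X-\mu}{2\sigma^2}\Big)^2=\frac{\mu^2}4+\frac{(\sigma-1/\sigma)^2}4.$$

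The affinity between two univariate Gaussians is
$$A(\mathcal N(\mu,\sigma^2),\mathcal N(\mu',\sigma'^2))=\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\ \exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big). \tag{11}$$
Using $e^y\ge1+y$, we obtain
$$A(g,\varphi)^{-4}\ge\frac{(1+\sigma^2)^2}{4\sigma^2}\Big(1+\frac{\mu^2}{1+\sigma^2}\Big)\ge1+\frac{(\sigma-1/\sigma)^2}4+\frac{\mu^2}4=\sum_n(1+n)\langle u,\psi_n\rangle^2.$$
Both sides multiply over coordinates. Thus, for every $t$,
$$\sum_{\mathbf n}\Big(\prod_i(1+n_i)\Big)\langle\sqrt g,\psi^Q_{\mathbf n}\rangle^2\le A(g,Q)^{-4}.$$

The coefficients outside $\Lambda_t$ consequently have squared norm at most $\xi=A(g,Q)^{-4}/N$. If $\xi\ge1$, the claim is trivial. Otherwise, let $v$ be the normalized projection of $\sqrt g$ onto the span of $\Psi_Q$. Taking $B$ of rank one shows that $v^2\in\mathcal F(\mathcal Q)$. Moreover,
$$A(v^2,g)\ge\langle v,\sqrt g\rangle\ge\sqrt{1-\xi}\ge1-\xi,$$
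so $H^2(v^2,g)\le2\xi$.

**Part 2.** For $s\ge2$, we have $\sum_{j\ge1}j^{-s}\le1+3\cdot2^{-s}$. Hence
$$|\Lambda_t|\le N^s\Big(\sum_{j\ge1}j^{-s}\Big)^t\le N^s\exp(3d2^{-s}).$$
Taking $s=\log_2(4+d/L)$ gives $|\Lambda_t|\le(4+d/L)^{\log_2N}e^{3L}=W^{O(1)}$.

**Part 3.** The required Hermite polynomials have degree below $N$ and are evaluated by their three-term recurrence. The density $f_B$ is a linear combination of at most $M^2$ functions $\psi^Q_{\mathbf n}\psi^Q_{\mathbf n'}$. Integrating out coordinate $i$ replaces its factor by $\mathbf 1\{n_i=n_i'\}$, which gives the marginals.

For sampling, (6) with $u=x$ and $0<\rho<1$ gives
$$(1-\rho)\sum_j\rho^j\psi_j^2=\mathcal N\Big(0,\frac{1+\rho}{1-\rho}\Big).$$
For $n\ge1$, take $\rho=n/(n+1)$ to obtain
$$\psi_n^2\le e(n+1)\,\mathcal N(0,2n+1)\le(1+n)^3\,\mathcal N(0,2n+1).$$
The final bound also holds for $n=0$. Each $(\psi^Q_{\mathbf n})^2$ with $\mathbf n\in\Lambda_t$ is therefore at most $N^3$ times an explicit Gaussian density. So $f_B\le\operatorname{tr}E$ is at most $MN^3$ times a uniform mixture of $M$ Gaussians. Rejection sampling takes $MN^3$ trials in expectation. ∎

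### B.2 Likelihood fitting

*Proof of Lemma 3.1.* Put $\theta=\zeta/8$, $b=M/\theta$ and $\nu=\operatorname{tr}E/M=f_{I/M}$. Define
$$\tilde f_B=(1-\theta)f_B+\theta\nu,\qquad R(B)=\int\frac{pE}{\tilde f_B},\qquad \ell(B)=\int p\log\frac{\tilde f_B}\nu.$$
The density $\tilde f_B$ belongs to the model and satisfies $\theta\nu\le\tilde f_B\le M\nu$. Consequently $\ell(B)\le\log M$, and the entries of $E/\tilde f_B$ are bounded by $b$ in absolute value.

Set $r=1+\lceil2\theta^{-1}\log M\rceil$, $s=\theta/(2b^2)$ and $T=1+\lfloor4b^2\theta^{-2}\log M\rfloor$. Start at $B=I/M$, where $\ell(B)=0$. Repeat the following at most $T$ times, and then return the current $\tilde f_B$.

1. Let $\hat R$ be the average of $E(X)/\tilde f_B(X)$ over fresh samples.
2. Put $B'=\hat R^r/\operatorname{tr}\hat R^r$.
3. If $\operatorname{tr}(B'\hat R)\le1+4\theta$, stop. Otherwise replace $B$ by $(1-s)B+sB'$.

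By Hoeffding's inequality, $O(b^2M^2\theta^{-2}\log(MT/\delta))$ samples per round give entrywise error at most $\theta/M$ in every round, with probability at least $1-\delta$. We work on this event, where $\|\hat R-R(B)\|_{\rm op}\le\theta$.

If a round does not stop, then
$$\int p\,\frac{\tilde f_{B'}}{\tilde f_B}\ge(1-\theta)\operatorname{tr}(B'R(B))\ge(1-\theta)(1+3\theta)\ge1+\theta.$$
The update multiplies $\tilde f_B$ by $1+s(\tilde f_{B'}/\tilde f_B-1)$, and the ratio $\tilde f_{B'}/\tilde f_B$ lies in $[0,b]$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the value of $\ell$ increases by at least
$$s\theta-s^2b^2=\theta^2/(4b^2).$$
After $T$ updates it would exceed $\log M$, so the stopping condition is met.

The power mean inequality for the eigenvalues of $\hat R$ gives
$$\operatorname{tr}(B'\hat R)=\frac{\operatorname{tr}\hat R^{r+1}}{\operatorname{tr}\hat R^r}\ge\Big(\frac{\operatorname{tr}\hat R^r}M\Big)^{1/r}\ge\frac{\lambda_{\max}(\hat R)}{1+\theta}.$$
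At the stopping round, therefore,
$$\lambda_{\max}(R(B))\le(1+\theta)(1+4\theta)+\theta\le1+\zeta.$$
For any PSD matrix $B''$ of trace one, $\int pf_{B''}/\tilde f_B=\operatorname{tr}(B''R(B))\le1+\zeta$. ∎

*Proof of Lemma 3.2.* **Part 1.** Let $v=\sqrt{pf}$. Then
$$H^2(v,\hat f)\le\int\frac{(v-\hat f)^2}{\hat f}=\int\frac{pf}{\hat f}-2A(p,f)+1\le\zeta+H^2(p,f).$$
Since $v$ lies pointwise between $p$ and $f$, we also have $H(p,v)\le H(p,f)$. The triangle inequality proves the claim.

**Part 2.** Let $m=\min(p,g,f)$. By (5),
$$\int m\ge\int\min(p,g)-\int(g-f)_+\ge\alpha^2/2-H(f,g)\ge\alpha^2/4.$$
Also $\int m^2/\hat f\le\int pf/\hat f\le2$. Hölder's inequality gives
$$\int m\le\Big(\int\frac{m^2}{\hat f}\Big)^{1/3}\Big(\int\sqrt{m\hat f}\Big)^{2/3}.$$
Hence $A(\min(p,g),\hat f)\ge A(m,\hat f)\ge\alpha^3/(8\sqrt2)\ge2\beta$. ∎

### B.3 Dictionaries and rounding

*Proof of Lemma 3.3.* Draw $O(\alpha^{-4}\log(d/\alpha))$ samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\alpha/4$, the empirical distribution function of every coordinate has uniform error below $\alpha^2/6$. On this event, every interval of marginal probability at least $\alpha^2/3$ contains an observed value.

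Let $J=\lceil3d\alpha^{-3}\rceil$. For every pair $u<v$ of observed values in coordinate $i$, put $\ell=v-u$ and include in $\mathcal G_i$ the densities
$$\mathcal N\big(u+a\ell/J,\ (b\ell/J)^2\big),\qquad a,b\in\mathbb Z,\quad |a|\le J^2,\quad1\le b\le J^2.$$

Suppose $A(g,p)\ge2\alpha$. Write $g_i=\mathcal N(\mu,\sigma^2)$, let $p_i$ be the $i$th marginal of $p$, and put $m=\min(g_i,p_i)$. Marginalization and (5) give $\int m\ge2\alpha^2$. By Chebyshev's inequality, $m$ gives mass at least $\alpha^2$ to $[\mu-\sigma/\alpha,\mu+\sigma/\alpha]$.

Split this interval into three consecutive intervals of equal $m$-mass. The outer two contain observed values $u<v$. The middle one has length at least $\sigma\alpha^2/2$, because $m\le1/(\sigma\sqrt{2\pi})$. Thus
$$|u-\mu|\le\sigma/\alpha,\qquad \sigma\alpha^2/2\le\ell\le2\sigma/\alpha.$$

The grid for this pair has range $J\ell\ge\sigma/\alpha$ and spacing at most $\kappa\sigma$, where $\kappa=2/(\alpha J)$. It therefore contains a density $g_i'=\mathcal N(\mu',\sigma'^2)$ with $|\mu'-\mu|\le\kappa\sigma$ and $\sigma\le\sigma'\le(1+\kappa)\sigma$. By (11),
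$$A(g_i,g_i')\ge(1-\kappa^2/2)(1-\kappa^2/8)\ge1-\kappa^2.$$
Multiplying over coordinates gives $H^2(g,g')\le2d\kappa^2\le\alpha^2$. ∎

*Proof of Lemma 3.4.* **Estimating affinities.** For $\gamma\in\mathcal G_i$ and $Y\sim\gamma$, the variable $\sqrt{\pi_i(Y)/\gamma(Y)}$ has mean $A(\gamma,\pi_i)$ and second moment one. Put $\xi=\beta/(16d)$, and let $\hat A_i(\gamma)$ be the average of $\lceil\delta^{-1}\xi^{-2}\sum_j|\mathcal G_j|\rceil$ independent copies. By Chebyshev's inequality and a union bound, all these estimates have error at most $\xi$ with probability at least $1-\delta$. We work on this event. If the size bound proved below is ever exceeded, the procedure returns one arbitrary element of $\mathcal G_{\le t}$.

**Lists for one coordinate.** Let $\mathcal C_{i,0}$ consist of a single maximizer $\gamma_i^0$ of $\hat A_i$. For $1\le s\le\lceil\log_2(1/\beta)\rceil$, greedily choose a maximal subset $\mathcal C_{i,s}$ of
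$$\{\gamma\in\mathcal G_i:\hat A_i(\gamma)\ge\tfrac34\,2^{-s}\} \tag{12}$$
whose distinct elements have affinity at most $2^{-2s-3}$. These affinities are computed exactly by (11).

Since $\xi\le2^{-s}/4$, every element of (12) has affinity at least $u=2^{-s-1}$ with $\pi_i$. With $n=|\mathcal C_{i,s}|$, Cauchy–Schwarz gives
$$n^2u^2\le\Big\|\sum_{\gamma\in\mathcal C_{i,s}}\sqrt\gamma\Big\|_2^2\le n+n^2u^2/2.$$
Hence $n\le2/u^2=2^{2s+3}\le32^s$.

**The product list.** Let $S=\lceil12\log_2(1/\beta)\rceil$. Return the union of the sets $\mathcal C_{1,s_1}\otimes\cdots\otimes\mathcal C_{t,s_t}$ over all choices of levels with $\sum_is_i\le S$. Since $L\le S=O(L)$, its size is at most
$$\binom{d+S}S32^S\le\big(32e(1+d/S)\big)^S=W^{O(1)}.$$

**Correctness.** Let $g\in\mathcal G_{\le t}$, put $b_i=A(g_i,\pi_i)$, and suppose $\prod_ib_i\ge\beta$. We choose a level $s_i$ and an element $Q_i\in\mathcal C_{i,s_i}$ for each coordinate.

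If $b_i\ge15/16$, take $s_i=0$ and $Q_i=\gamma_i^0$. Then $A(Q_i,\pi_i)\ge b_i-2\xi$, and the triangle inequality gives
$$1-A(g_i,Q_i)\le H^2(g_i,\pi_i)+H^2(\pi_i,Q_i)\le4(1-b_i)+4\xi\le\tfrac12.$$
Using $1-y\ge e^{-2y}$ on $[0,1/2]$ and $e^{-(1-b_i)}\ge b_i$, we obtain $A(g_i,Q_i)\ge b_i^8e^{-8\xi}$.

If $b_i<15/16$, take $s_i=\lceil\log_2(1/b_i)\rceil$. This is an available level because $b_i\ge\beta$. Since $b_i^{11}<1/2$, we have $2^{-s_i}\ge b_i/2\ge b_i^{12}$. The density $g_i$ belongs to (12) at level $s_i$. By maximality, some $Q_i\in\mathcal C_{i,s_i}$, possibly $g_i$ itself, satisfies
$$A(g_i,Q_i)\ge2^{-2s_i-3}\ge2^{-5s_i}\ge b_i^{60}.$$

These levels satisfy $\sum_is_i\le12\sum_i\log_2(1/b_i)\le S$, so $Q=\bigotimes_iQ_i$ is in the list. Finally,
$$A(g,Q)\ge e^{-8d\xi}\prod_ib_i^{60}\ge\beta^{60}/2.\qquad∎$$
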